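# Sharp Constants for Uniformity Testing with Little Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the memory needed to test uniformity over a domain of size $k$ from a stream of $n$ samples, up to a factor $1+o(1)$, when $n\ll k$ or $n\gg k$ and the answer is superlogarithmic. Our algorithm is deterministic and improves on both uniformity testers of Canonne and Yang (2023). Our lower bound matches it, including the leading constant, and holds for randomized algorithms.

## 1 Introduction

Uniformity testing asks whether an unknown distribution $p$ over $[k]$ is the uniform distribution $u$, or is at total variation distance more than $\varepsilon$ from it. With unlimited storage this takes $\Theta(\sqrt k/\varepsilon^2)$ samples [Pan08], and the leading constant is now known in several regimes [GP22, Kip23, Kip26].

The published bounds are much coarser for testers that read the samples once and keep only $m$ bits. They leave gaps that are logarithmic in $k$ and, for small $m$, polynomial in $1/\varepsilon$. We find the trade-off between memory and samples together with its leading constant.

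**Setting.** An algorithm reads i.i.d. samples $X_1,\dots,X_n$ from $p$ in one pass. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$; the usual choice is $\alpha=\beta=1/3$. The algorithm is a *tester* if

- it rejects $u$ with probability at most $\alpha$;
- it accepts each $p$ with $d_{\rm TV}(p,u)>\varepsilon$ with probability at most $\beta$.

Our upper bound counts all memory, including the clock, hash seeds and workspace. Our lower bound counts only the state kept between samples. It allows arbitrary time-dependent updates and a free read-only random string.

**Regime of parameters.** We let $k\to\infty$, with $n$ and $\varepsilon$ depending on $k$, and write $\lambda=n/k$. Throughout, $\log$ is binary, $\|\cdot\|$ is Euclidean, and $\sim$ means that the ratio tends to 1. Define
$$\chi=\chi(\varepsilon)=\begin{cases}4\varepsilon^2,&\varepsilon\le1/2,\\ \varepsilon/(1-\varepsilon),&\varepsilon\ge1/2.\end{cases}$$
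Then
$$d_{\rm TV}(p,u)\ge\varepsilon\quad\Longrightarrow\quad k\|p\|^2-1=k\|p-u\|^2\ge\chi(\varepsilon).\tag{1}$$
Indeed, the set $\{p>u\}$ has uniform measure $x\le1-\varepsilon$. Cauchy–Schwarz on this set and its complement gives the lower bound $\varepsilon^2/(x(1-x))$.

Let $\pi(a,\nu,\chi)$ be the largest power of a randomized level-$a$ test of $\mathrm{Poi}(\nu)$ against $\mathrm{Poi}((1+\chi)\nu)$. From now on, $\nu$ denotes the unique solution of
$$\pi(\alpha,\nu,\chi)=1-\beta.$$
Informally, $\nu$ is the number of collisions that a tester must expect to see under $u$. Let $\Phi$ be the standard normal distribution function and $z_a=\Phi^{-1}(1-a)$. As $\varepsilon\to0$,
$$\nu\sim\frac{(z_\alpha+z_\beta)^2}{16\,\varepsilon^4},$$
which is about $0.0464/\varepsilon^4$ for $\alpha=\beta=1/3$ (see Appendix A).

We assume
$$\limsup\varepsilon<1,\qquad \liminf\frac{n}{\sqrt{2k\nu}}>1,\qquad n=o(k/\varepsilon^2).\tag{2}$$
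The second condition says that the stream contains more than $\nu$ collisions on average. The third restricts us to the range where memory is an issue: a large constant times $k/\varepsilon^2$ samples can be handled with $O(\log n)$ bits [CY23]. Under (2),
$$\chi=\Theta(\varepsilon^2),\qquad \chi^2\nu=\Theta(1),\qquad \lambda\chi\to0,\qquad \nu/\lambda^2\to\infty,\qquad \nu/\lambda\to\infty.$$
In particular, $\lambda\to\infty$ forces $\varepsilon\to0$.

**Prior work.** Diakonikolas, Gouleakis, Kane and Rao [DGKR19] gave a bipartite collision tester and two lower bounds. Meir [Mei20] and Canonne and Yang [CY23] extended the range of the upper bound. The latter also gave a randomized tester that is better for small $m$. They asked whether their trade-offs are optimal and whether randomness helps. Table 1 compares these bounds with ours.

| Reference | Samples with $m$ bits | Scope |
|---|---|---|
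| [DGKR19, Mei20, CY23] | $O\big(k\log k/(m\varepsilon^4)\big)$ | deterministic |
| [CY23] | $O\big(k\sqrt{\log n}/(\varepsilon^2\sqrt m)\big)$ | randomized |
| [DGKR19] | $\Omega\big(k/(m\varepsilon^2)\big)$ | unconditional |
| [DGKR19] | $\Omega\big(k\log k/(m\varepsilon^4)\big)$ | $n\lesssim k^{0.9}$, $m\gtrsim n^2/k^{0.9}$ |
| Corollary 3 | $(1+o(1))\,k\,\frac{\nu}{m}\log\frac m\nu$ | $m\gg\nu$, $n\gg\sqrt{k\nu}$ |
| Corollary 3 | $(1+o(1))\,k\sqrt{\frac{\nu}{2m}\log\frac\nu m}$ | $m\ll\nu$ |

*Table 1. The last two rows are both upper and lower bounds, under the conditions of Corollary 3.*

Li and Lyu [LL25] extend the unconditional lower bound to several passes, up to logarithmic factors. Berg, Ordentlich and Shayevitz [BOS22] study the memory needed with unlimited samples. Related trade-offs are known for distinguishing sampling with and without replacement [SOS20]. Lyu and Huang [LH26] recently determined the trade-off for entropy estimation up to constant factors.

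### 1.1 Our results

Put $s=n-\sqrt{n^2-2k\nu}$. Thus $ns-s^2/2=k\nu$ and $\nu/\lambda\le s\le2\nu/\lambda$. Define
$$m_0=\begin{cases}\big(n-\sqrt{n^2-2k\nu}\big)\,\log\dfrac kn&\text{if }n/k\to0\quad\text{(sparse case)},\\[2mm] \nu\,\dfrac{k^2}{n^2}\,\log\dfrac nk&\text{if }n/k\to\infty\quad\text{(dense case)}.\end{cases}$$

**Theorem 1.** *Assume (2), in either case, and fix $\gamma>0$. For all large $k$, there is a deterministic one-pass tester using $n$ samples and $(1+\gamma)m_0+O(\log n)$ bits. The implied constant may depend on $\gamma$.*

The leading term cannot be improved.

**Theorem 2.** *Assume (2), in either case, and fix $\gamma>0$. For all large $k$, every randomized one-pass tester using $n$ samples needs more than $(1-\gamma)m_0$ bits.*

So the optimal memory is $(1+o(1))m_0$ whenever $m_0\gg\log n$. Solving for $n$ (Appendix C) gives the sample complexity.

**Corollary 3.** *Suppose $\limsup\varepsilon<1$ and $m/\log(k/\varepsilon)\to\infty$. Let $n^*$ be the least number of samples used by an $m$-bit tester. The following hold both for deterministic and for randomized testers.*

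1. *If $m/\nu\to\infty$ and $\hat s:=m/\log(m/\nu)\le(1-\Omega(1))\sqrt{2k\nu}$, then*
$$n^*\sim\frac{k\nu}{\hat s}+\frac{\hat s}2.$$
2. *If $m/\nu\to0$ and $4m/\log(\nu/m)\le(1-\Omega(1))k$, then*
$$n^*\sim k\sqrt{\frac{\nu\log(\nu/m)}{2m}}.$$

The upper limits on $m$ mark the point where each formula reaches $\sqrt{2k\nu}$. There the tester already sees all collisions in the stream.

For $m\gg\varepsilon^{-4}$, we replace the factor $\log k$ in the first theorem of [CY23] by $\log(m\varepsilon^4)$. For $m\ll\varepsilon^{-4}$, we improve that theorem by a factor polynomial in $1/(m\varepsilon^4)$. In that range we also replace $\log n$ by $\log(n/k)$ in their second theorem, and remove its randomness. In both ranges, randomness does not affect even the leading constant.

We do not obtain the constant in the window $n=\Theta(k)$. Remark 11 gives the order of magnitude there.

### 1.2 Outline of techniques

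The formula for $m_0$ reflects two costs. When $n\ll k$, remembering one sample costs $\log(k/n)$ bits. When $n\gg k$, maintaining one count costs $\frac12\log(n/k)$ bits.

- **The algorithm** stores a compressed histogram of a prefix of the stream, restricted to a random part of the domain, and counts collisions against it. Comparing a prefix with the rest of the stream is the idea of [DGKR19]. Short names for subsampled symbols are also used in [LH26]. Restriction can miss a discrepancy carried by a few elements, so we catch those cases with a constant number of sign sketches [AMS99].

- **The lower bound** studies how well the state predicts the next sample, as in [DGKR19]. We show that this prediction is essentially the conditional mean of the centered histogram. (Such conditional means also govern Fisher information under communication constraints [BHÖ20].) We then prove that no algorithm can avoid the two costs above. In the dense case this needs a version, with the exact constant, of the coin problem bound of Braverman, Garg and Woodruff [BGW20]. Finally, we compare the whole run with a Poisson or Gaussian experiment, which avoids the constant lost in Pinsker's inequality.

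## 2 Testing via Domain Restriction

By passing to subsequences, we may assume in both proofs that $\varepsilon\to\varepsilon_*\in[0,1)$. The following is proved in Appendix A.

**Fact 4.** *There is a continuous function $\Pi$ on $[0,1]\times(0,\infty)^2$ such that $\pi(a,c\nu,\chi')\to\Pi(a,c,c')$, uniformly in $a$, whenever $\chi'/\chi\to c'$. It is concave and nondecreasing in $a$, strictly increasing in $c$ for $0<a<1$, and satisfies $\Pi(\alpha,1,1)=1-\beta$. If $\varepsilon_*>0$, then $\nu$ converges. If $\varepsilon_*=0$, then $\chi\sqrt\nu\to z_\alpha+z_\beta$ and*
$$\Pi(a,c,c')=\Phi\big(c'\sqrt c\,(z_\alpha+z_\beta)-z_a\big).$$

Fix a small $\gamma>0$ and put $\nu_\gamma=(1+\gamma)\nu$. Choose $0<\eta<\min(\alpha/2,\beta)$ so that $a=\alpha-2\eta$ satisfies $\Pi(a,1+\gamma,1)>1-\beta$. It suffices to use $(1+O(\gamma))m_0+O(\log n)$ bits. Constants in $O(\gamma)$ will not depend on $\gamma$; other constants may.

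**Random bits.** The tester needs $O(\log k)$ random bits, which it obtains by von Neumann's trick [vN51]. It reads $O(\log k)$ pairs $(X,X')$, rejects if any pair is tied, and otherwise records the bits $\mathbf 1\{X<X'\}$.

Under $u$, a tie has probability $o(1)$. Under any $p$, given that there is no tie, the bits are independent, uniform and independent of later samples. This step uses $o(n)$ samples, which changes $m_0$ by a factor $1+o(1)$. We therefore continue to write $n$ for the number of remaining samples.

**Large Euclidean discrepancies.** Let $\delta=p-u$. For each of $r$ independent, 4-wise independent sign functions $\sigma:[k]\to\{\pm1\}$, maintain
$$\sum_{t\le n}\big(\sigma(X_t)-\langle\sigma,u\rangle\big).$$
Reject if one of these sums ends above $C\sqrt n$ in absolute value.

Given $\sigma$, the sum has mean $n\langle\sigma,\delta\rangle$ and variance at most $n$. Hence $u$ is rejected with probability at most $r/C^2$. By Paley–Zygmund, $\langle\sigma,\delta\rangle^2\ge\|\delta\|^2/2$ with probability at least $1/12$. So if $\|\delta\|^2\ge8C^2/n$, this step fails to reject with probability at most $(11/12)^r+1/C^2$.

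Choose constants $r,C$ that make both errors at most $\eta$. It remains to handle distributions with
$$\|\delta\|^2=O(1/n).\tag{3}$$

**Restricting the domain.** Let $s_\gamma=n-\sqrt{n^2-2k\nu_\gamma}$, which is $(1+O(\gamma))s$ by (2). Set
$$n_1=\begin{cases}\lceil\max(s_\gamma,\gamma n)\rceil&\text{(sparse case)},\\ n&\text{(dense case)},\end{cases}\qquad \rho=\frac{k\nu_\gamma}{nn_1-n_1^2/2}\le1.$$
Let $\mathcal P=\{(t,t'):t\le n_1,\ t<t'\le n\}$ and $T=|\mathcal P|$. Then
$$T=\Theta(n^2),\qquad T\rho/k\sim\nu_\gamma,\qquad \rho k=\Theta(\nu/\lambda^2)\to\infty.$$

Use a pairwise independent hash function to select $A\subseteq[k]$, including each element with the same probability $\rho+O(1/k)$. Suppose $p$ is $\varepsilon$-far and satisfies (3). With probability $1-o(1)$,
$$|A|\sim\rho k,\qquad \sum_{i\in A}|\delta_i|\ge(2-o(1))\rho\varepsilon,\qquad \sum_{i\in A}\delta_i=o(\rho\varepsilon).\tag{4}$$
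This is Chebyshev's inequality: both sums have variance $O(\rho/n)$, and $1/(n\rho\varepsilon^2)=O(\lambda\chi)\to0$. The estimate on $|A|$ also holds under $u$.

The tester stores the counts $N_i$, $i\in A$, of the first $n_1$ samples as they arrive. These counts let it update either of the statistics
$$Z=\sum_{(t,t')\in\mathcal P}\sum_{i\in A}\Big(\mathbf 1\{X_t=i\}-\frac1k\Big)\Big(\mathbf 1\{X_{t'}=i\}-\frac1k\Big),\qquad Z_{\rm col}=\sum_{(t,t')\in\mathcal P}\mathbf 1\{X_t=X_{t'}\in A\}.$$

> **Algorithm 1: Uniformity testing via domain restriction**
>
> 1. Extract the random bits, rejecting on a tie. Use them to define $A$ and the sign functions.
> 2. For each remaining sample, update the sign sums, $Z$ and $Z_{\rm col}$. If the sample is among the first $n_1$ and lies in $A$, add it to the histogram. Reject if the encoded histogram exceeds its budget.
> 3. Reject if a final sign sum exceeds $C\sqrt n$ in absolute value.
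> 4. If $\varepsilon_*=0$, reject exactly when $Z>z_a\sqrt{\nu_\gamma}$. Otherwise, apply to $Z_{\rm col}$ the most powerful level-$a$ test of $\mathrm{Poi}(\lim\nu_\gamma)$ against larger means.

The Poisson test is a threshold test, randomized at the threshold. Extracted bits implement this randomization to accuracy $1/k$.

**Memory.** Everything except the histogram takes $O(\log n)$ bits, since $k^2Z$ is an integer and $\log k=O(\log n)$. For the histogram we use Elias's prefix code [Eli75], which spends at most $(1+\gamma)\log(1+|x|)+O(1)$ bits on an integer $x$. With $O(\log n)$ workspace, one can compute ranks in $A$ by enumeration and edit the code in place.

Overflow leads to rejection, so we only need to show that it has probability $o(1)$ under $u$.

In the sparse case, we store the gaps between the sorted ranks of the retained samples. Note that
$$\rho n_1=\frac{k\nu_\gamma}{n-n_1/2}=(1+O(\gamma))s\to\infty.$$
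With probability $1-o(1)$, there are at most $(1+\gamma)\rho n_1$ gaps and their sum is at most $2\rho k$. By concavity, the code then has length at most
$$(1+\gamma)\rho n_1\big((1+\gamma)\log(1+2k/n_1)+O(1)\big)\le(1+O(\gamma))\,s\log(k/n).$$

In the dense case, at time $t$ we store $N_i-\lfloor t/k\rfloor$ for each $i\in A$. Under $u$, the sum $\sum_{i\in A}(N_i-t/k)^2$ is a submartingale with final mean at most $|A|\lambda$. By Doob's inequality, it stays below $|A|\lambda\ln\lambda$ with probability $1-o(1)$. Since $|A|\sim2\nu_\gamma/\lambda^2$, the code then has length at most
$$|A|\big((1+\gamma)\log(3+\sqrt{\lambda\ln\lambda})+O(1)\big)\le(1+O(\gamma))\,\frac{\nu}{\lambda^2}\log\lambda.$$
Both budgets are $(1+O(\gamma))m_0$.

It remains to show that Step 4 has level $a+o(1)$ and power at least $\Pi(a,1+\gamma,1)-o(1)$. Fix any sequence of pairs $(p,A)$ that either satisfies (3) and (4), or has $p=u$ and $|A|\sim\rho k$. We may again pass to subsequences.

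**Correctness when $\varepsilon_*=0$.** Here $\nu\to\infty$ and $\lambda=o(\sqrt\nu)$. A subscript $A$ denotes restriction to the coordinates in $A$. Let $\Delta=\mathbb EZ=T\|\delta_A\|^2$. This is zero under $u$. For far $p$, (4) and Cauchy–Schwarz give
$$\Delta\ge(1-o(1))\chi\nu_\gamma.\tag{5}$$

Let $\varphi_t=(e_{X_t}-p)_A$, where $e_x$ is a standard basis vector, and let $\Sigma=\operatorname{diag}(p_A)-p_Ap_A^\top$ be its covariance. Put $b=\max_{i\in A}p_i$. Then $\Sigma\preceq bI$ and $nb\le\lambda+O(\sqrt\Delta)$. Decompose
$$Z=\Delta+Z_1+Z_2,\qquad Z_1=\sum_{\mathcal P}\langle\delta_A,\varphi_t+\varphi_{t'}\rangle,\qquad Z_2=\sum_{\mathcal P}\langle\varphi_t,\varphi_{t'}\rangle.$$
By (3), $b\to0$, so $\operatorname{tr}\Sigma^2\sim\|p_A\|^2$. Therefore
$$\operatorname{Var}Z_1\le n^3b\|\delta_A\|^2=O(\lambda\Delta+\Delta^{3/2}),$$
$$\sqrt{\operatorname{Var}Z_2}=\sqrt{T\operatorname{tr}\Sigma^2}=(1+o(1))\sqrt{\nu_\gamma}+O(\sqrt\Delta).$$
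If $\Delta/\sqrt\nu\to\infty$, both variances are $o(\Delta^2)$, and Step 4 rejects with probability $1-o(1)$.

Otherwise we may assume $\Delta=O(\sqrt\nu)$. Then
$$\operatorname{Var}Z_1=o(\nu),\qquad \operatorname{Var}Z_2\sim\nu_\gamma,\qquad \operatorname{tr}\Sigma^2=O(\nu/n^2),\qquad nb=o(\sqrt\nu).$$

We use the martingale central limit theorem [HH80, Corollary 3.1] in the following form. If the conditional variances of an array of martingale differences sum to $1+o_P(1)$, and their fourth moments sum to $o(1)$, then their sum converges in law to $\mathcal N(0,1)$.

Write $Z_2=\sum_t\langle U_t,\varphi_t\rangle$, where $U_t=\sum_{j\le\min(t-1,n_1)}\varphi_j$. The conditional variance of the $t$-th term is $U_t^\top\Sigma U_t$. Since $\|\varphi_1\|^2\le2$,
$$\mathbb E(\varphi_1^\top\Sigma\varphi_1)^2\le2b\operatorname{tr}\Sigma^2,\qquad \mathbb E\langle\varphi_1,\varphi_2\rangle^4\le4\operatorname{tr}\Sigma^2.$$
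It follows that
$$\operatorname{Var}(U_t^\top\Sigma U_t)\le n\,\mathbb E(\varphi_1^\top\Sigma\varphi_1)^2+2n^2\operatorname{tr}\Sigma^4\le2(nb+n^2b^2)\operatorname{tr}\Sigma^2=o(\nu^2/n^2).$$
So the sum of the conditional variances has standard deviation $o(\nu)$. Conditioning on $\varphi_t$ also gives
$$\sum_t\mathbb E\langle U_t,\varphi_t\rangle^4\le n(4n+6n^2b)\operatorname{tr}\Sigma^2=o(\nu^2).$$
Thus $(Z-\Delta)/\sqrt{\nu_\gamma}$ converges to $\mathcal N(0,1)$. By (5), Step 4 has the claimed level and power.

**Correctness when $\varepsilon_*>0$.** Now $\nu=\Theta(1)$ and $\lambda\to0$. Let $\Delta=\mathbb EZ_{\rm col}=T\|p_A\|^2$. We have
$$\operatorname{Var}Z_{\rm col}\le\Delta+n^3\sum_{i\in A}p_i^3=O(\Delta+\Delta^{3/2}),$$
so Step 4 rejects with probability $1-o(1)$ if $\Delta\to\infty$. Otherwise we may assume $\Delta=O(1)$, that is, $\|p_A\|^2=O(\rho/k)$.

Let $A'=\{i\in A:p_i\le1/(k\sqrt\lambda)\}$. Then
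$$u(A\setminus A')\le p(A\setminus A')\le k\sqrt\lambda\,\|p_A\|^2=o(\rho).$$
For far $p$, (4) shows that $p(A')\sim u(A')\sim\rho$, and that the two conditional distributions on $A'$ are at distance at least $\varepsilon-o(1)$. By (1), the number of pairs in $\mathcal P$ colliding inside $A'$ has mean at least $(1+\chi-o(1))\nu_\gamma$. Under $u$, we have $A'=A$ and the mean is $(1+o(1))\nu_\gamma$.

Each collision indicator is independent of the family of indicators of pairs disjoint from its own. The Chen–Stein bound [AGG89, Theorem 1] says that the total variation distance from their sum to the Poisson law with the same mean is $O(b_1+b_2)$. Here $b_1$ sums products of expectations over intersecting pairs, and $b_2$ sums expectations of products over distinct intersecting pairs. In our case,
$$b_1+b_2=O\Big(n^3\|p_{A'}\|^4+n^3\sum_{i\in A'}p_i^3\Big)=O(1/n+\sqrt\lambda)=o(1).$$
The count inside $A'$ is at most $Z_{\rm col}$, and the test is monotone. So Step 4 again has the claimed level and power.

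Altogether, $u$ is rejected with probability at most $a+\eta+o(1)<\alpha$. Each far distribution is rejected with probability at least $\min\{1-\eta,\Pi(a,1+\gamma,1)\}-o(1)>1-\beta$. This proves Theorem 1. ∎

## 3 Lower Bounds via Remembered Counts

Fix $\gamma\in(0,1)$ and put $h=(1-\gamma)m_0\ln2$, so that $h\to\infty$. Until the last step, we consider a deterministic algorithm whose state $M_t$ after $t$ samples takes at most $e^h$ values. All estimates are uniform over such algorithms.

Let $p$ have full support, with $\max_ip_i\le\bar p\le1$. Define
$$\varphi_t=e_{X_t}-p,\qquad S(a,b)=\sum_{a<t\le b}\varphi_t,\qquad g(a,b)=\mathbb E[S(a,b)\mid M_a,M_b],\qquad V_t=g(0,t).$$
Thus $V_t$ is the best estimate of the centered histogram from the state.

Since $M_b$ is a function of $M_a$ and $X_{(a,b]}$, we have the following Markov property:
$$\text{given }(M_a,M_b),\text{ the samples }X_{(a,b]}\text{ are independent of all the other samples.}\tag{6}$$
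Also $\mathbb E[g(a,b)\mid X_{\le a}]=0$. For $a\le b\le c$, it follows that $g(a,b)$ and $g(b,c)$ are orthogonal in $L^2$, and that
$$g(a,c)=\mathbb E[g(a,b)+g(b,c)\mid M_a,M_c].\tag{7}$$

Put $F=\nu/\lambda$. We call a random vector *negligible* if its expected squared norm is $o(F)$, uniformly over $t\le n$ and the distributions under consideration.

### 3.1 Information and counts

For $v\ge-\mu$, let
$$\psi_\mu(v)=(\mu+v)\ln(1+v/\mu)-v=v^2\int_0^1\frac{1-x}{\mu+xv}\,dx.$$
This function is convex in $v$, and $\psi_\mu(v)/v^2$ decreases in both $\mu$ and $v$. Information is measured in nats.

**Lemma 5.** *Let $a\le b\le t$ and $\mu\ge(b-a)\bar p$. Put $V=\mathbb E[S(a,b)\mid M_a,M_t]$. Let $K$ be the KL divergence of the conditional law of $X_{(a,b]}$, given $(M_a,M_t)$, from $p^{\otimes(b-a)}$. Then*
$$\sum_i\psi_\mu(V_i)\le K,\qquad \mathbb EK=I(X_{(a,b]};M_t\mid M_a)\le h.$$
*Suppose $B>1$ satisfies $B-1-\mu/B>0$ and $\theta:=4\mu/(B-1-\mu/B)^2\le1/2$. With $\kappa=B^2/\psi_\mu(B)$,*
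$$\sum_{|V_i|\le B}V_i^2\le\kappa K,\qquad \mathbb E\sum_{|V_i|>B}V_i^2\le2\theta\kappa h.$$

*Proof.* Let $\ell=b-a>0$. The average conditional marginal of the $\ell$ samples is $p+V/\ell$. Superadditivity and convexity of the divergence give
$$K\ge\ell\,\mathrm{KL}(p+V/\ell\,\|\,p)=\sum_i\psi_{\ell p_i}(V_i)\ge\sum_i\psi_\mu(V_i).$$
The formula for $\mathbb EK$ holds because these samples are independent of $M_a$. The bound on the small coordinates follows from the monotonicity of $\psi_\mu(v)/v^2$.

For the large coordinates, expand $S_i(a,b)^2$ and use $\varphi_{r,i}^2=(1-2p_i)\varphi_{r,i}+p_i(1-p_i)$. Jensen's inequality gives
$$V_i^2\le|V_i|+\mu+2W_i,\qquad W_i=\mathbb E\Big[\sum_{a<r\le b}S_i(a,r-1)\varphi_{r,i}\ \Big|\ M_a,M_t\Big].$$
By (6), we may replace $S_i(a,r-1)$ by $g_i(a,r-1)$ in $W_i$. The resulting summands are martingale differences. Hence
$$\mathbb E\|W\|^2\le\mu G,\qquad\text{where }G=\max_{a\le r\le b}\mathbb E\|g(a,r)\|^2.$$
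If $|V_i|>B$, then $2W_i\ge|V_i|(B-1-\mu/B)$. So the large coordinates contribute at most $\theta G$ in expectation.

Apply both bounds with $(b,t)$ replaced by $(r,r)$, for each $a\le r\le b$. This gives $G\le\kappa h+\theta G$, and therefore $G\le2\kappa h$. ∎

We record two consequences. When $b=t$, the divergence $K$ is minus the natural logarithm of the conditional probability of the observed state $M_b$, given $M_a$. Thus
$$\Pr(K>h+x)\le e^{-x}.\tag{8}$$
For large $\mu$, the choice $B=\mu^{2/3}$ gives $\theta=O(\mu^{-1/3})$ and $\kappa\le2(\mu+B)$. Thus
$$\mathbb E\|V\|^2\le2\mu\Big(I(X_{(a,b]};M_t\mid M_a)+O(\mu^{-1/3})\,h\Big).\tag{9}$$

### 3.2 The sparse case

Here the state knows essentially no more about the counts than a list of $(1-\gamma)s$ samples would reveal.

**Proposition 6.** *Suppose $\lambda\to0$ and $\bar p=O(1/k)$. Let $s_t=\min(t,(1-\gamma)s)$. Then $\mathbb E\|V_t\|^2=O(F)$, and $V_t$ differs by a negligible vector from a random element $V_t'$ of the convex set*
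$$\mathcal K_t=\Big\{v\in[0,1]^k:\sum_iv_i\le s_t\Big\}.$$

*Proof.* Apply Lemma 5 to $V=V_t$, with $\mu=n\bar p=\Theta(\lambda)$ and $B=1+\mu^{1/4}$. Then $\theta\to0$ and $\kappa\sim1/\ln(1/\lambda)$. Since $h/\ln(1/\lambda)=(1-\gamma)s=O(F)$, we have $\mathbb E\|V\|^2=O(F)$, and the coordinates larger than $B$ form a negligible vector.

Let $\tau=1/\ln(1/\mu)$, so that $\psi_\mu(\tau)\sim\tau\ln(1/\lambda)$. The coordinates with $|V_i|\le\tau$ contribute at most $\tau^2h/\psi_\mu(\tau)=o(F)$ in expectation. They include all negative coordinates, because $V_i\ge-\mu$.

Let $V''$ consist of the remaining coordinates, which lie in $(\tau,1+o(1)]$. Their sum is at most $t$. By convexity of $\psi_\mu$, it is also at most
$$\frac{\tau K}{\psi_\mu(\tau)}=(1+o(1))\frac K{\ln(1/\lambda)}.$$
So $V_t'=(1-o(1))\,V''\,\mathbf 1\{K\le h+\sqrt h\}$ belongs to $\mathcal K_t$, for a suitable deterministic $o(1)$. By (8), $\mathbb E[K\mathbf 1\{K>h+\sqrt h\}]=o(1)$. Hence $V''-V_t'$ is negligible. ∎

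### 3.3 The dense case

A single application of (9) loses a factor of order $\ln\lambda$. We recover it by charging the final state for information about the recent past at many time scales.

**Lemma 7.** *Let $t\le N$ and $\Lambda=N\bar p$. As $\Lambda\to\infty$, uniformly in the other parameters,*
$$\mathbb E\|g(0,t)\|^2\le(2+o(1))\frac{\Lambda h}{\ln\Lambda}.$$

*Proof.* Call the left side $G$. We may assume $G\ge\Lambda h/\ln\Lambda$. Allow all integer times, clipping them to $[0,t]$, and put
$$\Psi(\ell)=\sum_{a\in\mathbb Z}\mathbb E\|g(a,a+\ell)\|^2.$$
By (7) and orthogonality, $\Psi$ is subadditive. For the same reason $\Psi(\ell)\ge\ell G$, since each residue class of $a$ modulo $\ell$ gives a partition of the stream.

Fix an integer $D\ge2$ and $\eta\in(0,1)$. Let $\ell_j=D^j\lceil(\ln\Lambda)/\bar p\rceil$, and let $J$ be the largest index with $\ell_J\le N/\ln\Lambda$. Then $J\sim\ln\Lambda/\ln D$.

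The ratios $\Psi(\ell_j)/\ell_j$ are nonincreasing. They start at $O(\Lambda h)$ by (9), and never fall below $\Lambda h/\ln\Lambda$. Consequently, all but $O_{D,\eta}(\ln\ln\Lambda)$ of the scales $\ell=\ell_j$, $j<J$, satisfy
$$\Psi(D\ell)\ge(D-\eta^2)\Psi(\ell).$$
Call these scales *good*. The defects $\Psi(\ell)+\Psi((r-1)\ell)-\Psi(r\ell)$, for $2\le r\le D$, are nonnegative and sum to $D\Psi(\ell)-\Psi(D\ell)$. At a good scale, each is therefore at most $\eta^2\Psi(\ell)$.

Fix a good $\ell$ and $2\le r\le D$. Work in the direct sum over $a\in\mathbb Z$ of the spaces $L^2$ of random vectors. Put
$$x=(g(a,a+\ell))_a,\qquad y=(g(a+\ell,a+r\ell))_a.$$
Let $P$ be the orthogonal projection that conditions the $a$-th component on $(M_a,M_{a+r\ell})$, and let $z=P(x+y)$.

By (7), $\|z\|^2=\Psi(r\ell)\le r\|x\|^2$. Since $x\perp y$, the defect equals $\|x+y-z\|^2$. Hence
$$\langle Px,z\rangle=\langle x,z\rangle=\|x\|^2-\langle x,x+y-z\rangle\ge(1-\eta)\|x\|^2.$$
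Cauchy–Schwarz and $\|x\|^2\ge\ell G$ now give
$$\frac{\|Px\|^2}{\ell}\ge(1-\eta)^2\,\frac Gr.\tag{10}$$

By (6), the $a$-th component of $Px$ is $\mathbb E[S(a,a+\ell)\mid M_a,M_{a+r\ell}]$. Index it by $\tau=a+r\ell$. It vanishes unless $1\le\tau\le N+\ell_J$, so (9) gives
$$\frac{\|Px\|^2}{\ell}\le2\bar p\sum_{\tau=1}^{N+\ell_J}\Big(I\big(X_{(\tau-r\ell,\,\tau-(r-1)\ell]};M_\tau\mid M_{\tau-r\ell}\big)+O\big((\ell\bar p)^{-1/3}\big)h\Big).\tag{11}$$

Sum this over the good scales and over $r$. For a fixed $\tau$, the sample intervals in (11) are disjoint. Conditioning on $M_{\tau-r\ell}$ gives the same mutual information as conditioning on all samples up to that time. By the chain rule, the information terms for this $\tau$ thus sum to at most $H(M_\tau)\le h$. The error terms form a geometric series over the scales, with sum $o(h)$.

Comparing with (10),
$$(1-o(1))\,\frac{\ln\Lambda}{\ln D}\,(1-\eta)^2\,G\sum_{r=2}^D\frac1r\le(2+o(1))\Lambda h.$$
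Since $D$ can be arbitrarily large and $\eta$ arbitrarily small, the lemma follows. ∎

A bound in expectation is not enough for the exact error probabilities, because a tester might concentrate its knowledge on the runs where the decision is close. The next proposition rules this out.

**Proposition 8.** *Suppose $\lambda\to\infty$ and $\bar p\sim1/k$. Let $f=2h/\ln\lambda=2(1-\gamma)\nu/\lambda^2$. Uniformly over $t\le n$,*
$$\mathbb E\big(\|V_t\|^2-ft/k\big)_+=o(F).$$
*In particular, $\mathbb E\|V_t\|^2=O(F)$.*

*Proof.* Put $L=\lceil\ln^2\lambda\rceil$, $\ell=\lceil n/L\rceil$ and $\mu=\ell\bar p$. Then $\ln\mu\sim\ln\lambda$. Cut $(0,t]$ into $\lceil t/\ell\rceil\le L$ blocks of length at most $\ell$. Let $g_j$ be the vector $g$ of the $j$-th block.

Lemma 7, applied from the state at the start of that block, gives
$$\mathbb E[\|g_j\|^2\mid\text{earlier samples}]\le\sigma$$
for a deterministic $\sigma\sim\mu f$. Note that $L\sigma=\Theta(F)$ and $\lceil t/\ell\rceil\sigma\le ft/k+o(F)$.

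Take $B=\mu^{2/3}$ in Lemma 5, so that $\kappa h=O(\sigma\ln\lambda)$. Let $Y_j=\min(\|g_j\|^2,2\kappa h)$. By that lemma and (8),
$$\mathbb E(\|g_j\|^2-Y_j)\le\kappa e^{-h}+2\theta\kappa h=o(\sigma).$$
The martingale $\sum_j(Y_j-\mathbb E[Y_j\mid\text{earlier samples}])$ has variance at most
$$2L\kappa h\sigma=O(F^2\ln\lambda/L)=o(F^2).$$
Therefore $\mathbb E(\sum_j\|g_j\|^2-ft/k)_+=o(F)$.

For the cross terms, let $G_j=g_1+\dots+g_j$. The variables $\langle G_{j-1},g_j\rangle$ are martingale differences. By Jensen's inequality, their conditional variances are at most $\mu\|G_{j-1}\|^2$. Their sum thus has variance at most
$$L\mu\cdot L\sigma=O(\lambda F)=o(F^2).$$
Hence $\mathbb E(\|\sum_jg_j\|^2-ft/k)_+=o(F)$. Finally, $V_t=\mathbb E[\sum_jg_j\mid M_t]$, so Jensen's inequality finishes the proof. ∎

### 3.4 From counts to testing

**The hard distributions.** We give the elements independent weights. The usual paired construction [Pan08] is unsuitable for sharp constants, since one signed counter can then serve two elements.

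Choose a positive two-valued random variable $\omega$, with mean 1 and variance $\chi'$, such that
$$\liminf\frac{\mathbb E|\omega-1|}{2\varepsilon}>1,\qquad \frac{\chi'}{\chi}\to c',\qquad \Pi(\alpha,1-\gamma^2/2,c')<1-\beta.\tag{12}$$
By Fact 4, the last condition holds once $c'$ is close enough to 1. The following choices achieve this.

- If $\varepsilon_*<1/2$, take $\omega=1\pm2(1+\xi)\varepsilon$ with equal probabilities, for a small constant $\xi>0$.
- If $\varepsilon_*\ge1/2$, take $\varepsilon'$ slightly above $\varepsilon_*$. Start from the variable equal to $0$ with probability $\varepsilon'$ and to $1/(1-\varepsilon')$ otherwise, and shrink it slightly towards 1.

In both cases, $\omega$ is bounded away from $0$ and $\infty$, and $|\omega-1|=O(\sqrt\chi)$.

Let $w_1,\dots,w_k$ be independent copies of $\omega$, with average $\bar w$, and set $p_w=w/(k\bar w)$. By the law of large numbers for the bounded variables $(w_i-1)/\varepsilon$, the distribution $p_w$ is $\varepsilon$-far from $u$ with probability $1-o(1)$. Every $p_w$ satisfies the hypothesis of Proposition 6 in the sparse case, and of Proposition 8 in the dense case.

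Now draw $w$ and run the algorithm on samples from $p_w$. In this mixture, $V_t$ is a function of $(w,M_t)$. Let $q_t=\mathbb E[p_w\mid M_t]$ be the law of the next sample given the state. For a vector $v$, write $v^\circ$ for its orthogonal projection onto the vectors with coordinate sum zero.

**Lemma 9.** *There is a negligible vector $\Xi_t$ such that*
$$q_t=u+\frac{\chi'}k\big(\mathbb E[V_t\mid M_t]^\circ+\Xi_t\big).$$

*Proof.* Let $\omega$ be a further independent weight, and let $w^i$ be $w$ with its $i$-th coordinate replaced by $\omega$. For now, fix $w$ and $\omega$. Then
$$\frac{p_{w^i}(X_r)}{p_w(X_r)}=1+c_i\varphi_{r,i},\qquad c_i=\Big(\frac{\omega}{w_i}-1\Big)\big(1+O(1/k)\big)=O(\sqrt\chi).$$
Let $R_{t,i}$ be the likelihood ratio of $M_t$ under $p_{w^i}$ against $p_w$. It satisfies
$$R_{t,i}=\mathbb E_w[R_{t-1,i}(1+c_i\varphi_{t,i})\mid M_t],$$
where $\mathbb E_w$ is expectation over samples from $p_w$. Unrolling this with (6) gives
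$$R_{t,i}-1=c_i(V_{t,i}+E_{t,i}),\qquad E_{t,i}=\mathbb E_w\Big[\sum_{r\le t}(R_{r-1,i}-1)\varphi_{r,i}\ \Big|\ M_t\Big].\tag{13}$$

Let $\Gamma=\max_{t\le n}\mathbb E_w\|R_t-\mathbf 1\|^2$. Orthogonality of martingale differences gives $\mathbb E_w\|E_t\|^2=O(\lambda\Gamma)$. Since $\mathbb E_w\|V_t\|^2=O(F)$, (13) yields $\Gamma=O(\chi F+\chi\lambda\Gamma)$. As $\chi\lambda\to0$, we get $\Gamma=O(\chi F)$, so $E_t$ is negligible.

Now average over $w$ and $\omega$. Write $P_w(y)$ for the probability that $M_t=y$ under $p_w$. Exchanging $w_i$ and $\omega$ in the term containing $P_{w^i}$,
$$\mathbb E\big[w_i(\omega-1)(P_{w^i}(y)-P_w(y))\big]=\mathbb E\big[(w_i-\omega)P_w(y)\big]=\mathbb E\big[(w_i-1)P_w(y)\big].$$
Equivalently,
$$\mathbb E[w_i-1\mid M_t]=\mathbb E[w_i(\omega-1)(R_{t,i}-1)\mid M_t].$$
The coefficient $w_i(\omega-1)c_i$ is $O(\chi)$, and its average over $\omega$ is $\chi'+O(\chi/k)$. By (13), the vector $\mathbb E[w-\mathbf 1\mid M_t]/\chi'$ therefore differs negligibly from $\mathbb E[V_t\mid M_t]$.

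Finally, $k(p_w-u)=(w-\mathbf 1)^\circ/\bar w$. Dropping the factor $1/\bar w$ causes an expected squared error of
$$O(k\chi)\,\mathbb E(\bar w-1)^2=O(\chi^2)=o(\chi^2F).\qquad∎$$

Define the *predictive process* by drawing $X_{t+1}$ from $q_t$, evaluated at the current state. By induction on $t$, the state $M_t$ has the same law in this process as in the mixture.

Let $a$ be the probability that the algorithm rejects under $u$. We claim that
$$\Pr(\text{reject in the mixture})\le\Pi(a,1-\gamma^2/2,c')+o(1).\tag{14}$$

**Proof of (14) in the sparse case.** We simulate the stream from Poisson observations. Let $v_t=\mathbb E[V_t'\mid M_t]$, with $V_t'$ from Proposition 6. This is a function of the state alone, and it lies in $\mathcal K_t$ by convexity.

Take independent Poisson variables $Y_t$, for $1\le t<n$. Their means are $s_t/k$ under a null hypothesis and $(1+\chi')s_t/k$ under an alternative. Put $a_t=1-e^{-s_t/k}$. Draw $X_1$ uniformly, and draw $X_{t+1}$ from
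$$u+\big(\mathbf 1\{Y_t>0\}-a_t\big)\,\frac{v_t^\circ}{s_t}.$$
This is a probability vector, because $-s_t/k\le v^\circ_{t,i}\le1$ and $a_t\le s_t/k$.

Under the null, the simulated samples are i.i.d. uniform. Under the alternative, the law of $X_{t+1}$ given the earlier samples is
$$q_t'=u+(1-O(\lambda))\frac{\chi'}k\,v_t^\circ,$$
with $v_0=0$. Its coordinates are at least $1/(2k)$ for large $k$. By Lemma 9 and $\|v_t\|^2\le s_t=O(F)$, the vector $k(q_t-q_t')/\chi'$ is negligible.

By the chain rule, the KL divergence of the predictive process from the simulated alternative is at most
$$\sum_{t<n}2k\,\mathbb E\|q_t-q_t'\|^2=o(\lambda\chi^2F)=o(1).$$
So the algorithm gives a level-$a$ test for the Poisson observations, whose power is within $o(1)$ of the left side of (14).

The sum $\sum_tY_t$ is a sufficient statistic. With $s'=(1-\gamma)s$, its null mean is at most
$$\frac{ns'-s'^2/2}k=\nu-\frac{\gamma s\,(n-s+\gamma s/2)}k\le\nu-\frac{\gamma^2sn}{2k}\le(1-\gamma^2/2)\nu.$$
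Fact 4 now gives (14).

**Proof of (14) in the dense case.** We use the following consequence of the martingale central limit theorem, proved in Appendix B.

**Lemma 10.** *Suppose each $X_{t+1}$ is drawn from a law $q_t$ determined by the earlier samples, with $\|kq_t-\mathbf 1\|_\infty=o(1)$ uniformly. Suppose that, in this process, $\sum_{t<n}k\|q_t-u\|^2\le\zeta^2+o_P(1)$ for a constant $\zeta\ge0$. Then an event of probability $a$ under $u^{\otimes n}$ has probability at most $\Phi(\zeta-z_a)+o(1)$ in this process, uniformly in $a$.*

In the predictive process, $\|kq_t-\mathbf 1\|_\infty=O(\varepsilon)=o(1)$. Lemma 9, Proposition 8, Jensen's inequality and Cauchy–Schwarz give
$$k\|q_t-u\|^2\le\frac{\chi'^2}k\Big(\frac{ft}k+r_t\Big),\qquad r_t\ge0,\quad\mathbb Er_t=o(F).$$
Summing over $t$,
$$\sum_{t<n}k\|q_t-u\|^2\le\frac{\chi'^2f\lambda^2}2+o_P(1)=(1-\gamma)\chi'^2\nu+o_P(1).$$
Lemma 10 bounds the rejection probability by $\Pi(a,1-\gamma,c')+o(1)$, which implies (14).

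**Conclusion.** Suppose a randomized tester uses at most $(1-\gamma)m_0$ bits. Fix its random string, apply (14), and average over the string. Since $\Pi$ is concave and nondecreasing in $a$, the tester rejects in the mixture with probability at most $\Pi(\alpha,1-\gamma^2/2,c')+o(1)$.

But $p_w$ is far from uniform with probability $1-o(1)$, so the tester must reject with probability at least $1-\beta-o(1)$. This contradicts (12) and proves Theorem 2. ∎

**Remark 11 (The window $n=\Theta(k)$).** Under (2), the optimal memory in this window lies between $\Omega(\nu)$ and $O(\nu+\log n)$.

For the upper bound, run Algorithm 1 with $n_1=n$ and store the counts in unary. Under $u$, this takes $O(\rho k)=O(\nu)$ bits with probability $1-o(1)$. The correctness proof is unchanged.

For the lower bound, take $h=c\nu$. Lemma 5 with a large constant $B$ gives $\mathbb E\|V_t\|^2=O(h)$, so the proof of Lemma 9 applies. The KL divergence of the predictive process from $u^{\otimes n}$ is then $O(c)+o(1)$. Pinsker's inequality excludes a tester for small $c$.

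## 4 Discussion and future work

The main remaining case is $n/k\to\lambda_0\in(0,\infty)$. There a count costs only a constant number of bits, so lossy compression and adaptive choice of elements may affect the leading term. We do not know the constant. When $m_0=O(\log n)$, the clock and the seeds also enter the leading term, and the answer may depend on how they are charged.

It would be interesting to allow $\alpha,\beta\to0$, where the choice of statistic matters even with unlimited memory [GP22]. Another natural goal is the sharp constant for streaming closeness testing.

## A About the Poisson power function

The function $\pi(a,x,\chi)$ is concave and nondecreasing in $a$. It is continuous in $a$, including at $0$, because the two Poisson laws are mutually absolutely continuous. Poisson laws depend continuously on their means in total variation, so $\pi$ is jointly continuous. By thinning, it is nondecreasing in $x$.

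It is strictly increasing in $x$ when $0<a<1$ and $\chi>0$. To see this, let $0<x'<x$. Thin the observation by the factor $x'/x$ and apply the optimal test for $x'$. The resulting test has power $\pi(a,x',\chi)$, and it accepts every count with positive probability. By the Neyman–Pearson lemma, an optimal test for $x$ rejects all large counts with probability one. So the thinned test is not optimal.

Since $\pi(\alpha,0,\chi)=\alpha$ and $\pi(\alpha,x,\chi)\to1$ as $x\to\infty$, the number $\nu$ is well defined. It depends continuously on $\chi>0$.

If $\varepsilon_*>0$, Fact 4 follows with $\Pi(a,c,c')=\pi(a,c\lim\nu,c'\lim\chi)$.

If $\chi\to0$ and $\chi\sqrt x\to\zeta>0$, the normal approximation to the optimal threshold test gives $\pi(a,x,\chi)\to\Phi(\zeta-z_a)$. Monotonicity in $x$ then yields $\chi\sqrt\nu\to z_\alpha+z_\beta$ and the stated formula for $\Pi$.

In both cases the convergence is uniform in $a$, because the functions are monotone and the limit is continuous. ∎

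## B About the Gaussian comparison

We prove Lemma 10. Put $d_t=k\|q_t-u\|^2$ and fix $\zeta_1>\zeta$. Replace $q_t$ by $u$ from the first time at which the running sum of the $d_t$ would exceed $\zeta_1^2$. This changes the process by $o(1)$ in total variation.

For the modified process, let $b=(\zeta_1^2-\sum_td_t)^{1/2}$. Append an observation $G$ whose conditional law is $\mathcal N(0,1)$ under the null and $\mathcal N(b,1)$ under the alternative.

Under the null, the variables $\xi_t=kq_t(X_{t+1})-1$ are martingale differences with conditional variances $d_t$, and they are uniformly $o(1)$. Hence $\sum_t\mathbb E\xi_t^4=o(1)$ and $\sum_t(\xi_t^2-d_t)=o_P(1)$. The likelihood ratio $\mathcal L$ therefore satisfies
$$\ln\mathcal L=\sum_t\ln(1+\xi_t)+bG-\frac{b^2}2=\sum_t\xi_t+bG-\frac{\zeta_1^2}2+o_P(1).$$

Split $G$ into $n$ independent Gaussian increments of equal variance and apply the martingale central limit theorem. Under the null, $\ln\mathcal L$ converges in law to $\mathcal N(-\zeta_1^2/2,\zeta_1^2)$.

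For each $c>0$, an event of null probability $a$ has alternative probability at most
$$ca+\mathbb E_0(\mathcal L-c)_+=ca+1-\mathbb E_0\min(\mathcal L,c).$$
Pass to any subsequence on which $a$ converges, take the limit, and minimize over $c$. This gives $\Phi(\zeta_1-z_a)$, the optimal power for $\mathcal N(0,1)$ against $\mathcal N(\zeta_1,1)$. Letting $\zeta_1\downarrow\zeta$ proves the lemma. ∎

## C About inverting the trade-off

We prove Corollary 3. Let $\hat n$ be the claimed value of $n^*$. The hypotheses imply (2) for $n=(1\pm\xi)\hat n$, for every small fixed $\xi>0$. They also imply $m\gg\log\hat n$.

In the first case, $\hat n/k=\Theta(\nu/\hat s)\to0$. Moreover, $\log(k/\hat n)\sim\log(m/\nu)$ and $\hat n-\sqrt{\hat n^2-2k\nu}=\hat s$. In the second case, $\hat n/k\to\infty$ and $\log(\hat n/k)\sim\frac12\log(\nu/m)$. Thus $m_0(\hat n)\sim m$ in both cases.

Multiplying $n$ by a constant changes the logarithm in $m_0$ by a factor $1+o(1)$. The other factor of $m_0$ decreases at least as fast as $1/n$. Hence
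$$m_0((1+\xi)\hat n)\le\frac{(1+o(1))\,m}{1+\xi},\qquad m_0((1-\xi)\hat n)\ge\frac{(1-o(1))\,m}{1-\xi}.$$
Theorem 1 gives a deterministic $m$-bit tester with $(1+\xi)\hat n$ samples. Theorem 2 excludes a randomized one with $(1-\xi)\hat n$ samples. It also excludes fewer samples, since extra samples can be ignored. Letting $\xi\downarrow0$ completes the proof. ∎
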